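\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A Poincar\'e Inequality Characterizes Geometric Ergodicity of
Two-Variable Gibbs Samplers with One Self-Concordant Conjugate Conditional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a two-variable Gibbs sampler in which one variable, $X\in\R^k$, has
conditional density proportional to $\exp\{\langle x,t(y)\rangle-A(x)\}$ with
$A$ self-concordant. Standard conjugate updates of normal means, precisions and
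precision matrices in hierarchical models have this form. Nothing is assumed
about the other conditional. We prove that the deterministic and random scan
samplers are geometrically ergodic if and only if the marginal distribution of
$X$ satisfies a Poincar\'e inequality in the metric $\nabla^2A$. The spectral gap
and the reciprocal of the Poincar\'e constant agree up to a factor that is
polynomial in $k$, in the self-concordance constant and in the logarithm of the
Poincar\'e constant. For scalar $X$ the criterion says that the hazard rates of the
marginal, measured in this metric, are bounded away from zero in both tails.
When convergence is subgeometric, the same marginal determines the polynomial
exponent of strong mixing.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\varpi$ be the distribution of a pair $(X,Y)$, and suppose that both of its
conditionals can be simulated. The deterministic scan Gibbs sampler (DGS)
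redraws $X$ given $Y$ and then $Y$ given $X$. The random scan Gibbs sampler
(RGS) tosses a coin with a fixed bias in $(0,1)$ to decide which variable to
redraw. Geometric ergodicity of these chains is the usual justification for
central limit theorems and Monte Carlo standard errors
\citep{chan1994,jones2006}, so one would like to know for which targets it
holds.

\citet{tan2013} gave criteria that establish geometric, or subgeometric,
convergence of both scans at once. They used them to identify the geometrically
ergodic members of a family of distributions on two adjacent diagonals of
$\mathbb N^2$, assuming that certain limits exist. It has since been shown that
the choice of scan never affects the existence of a spectral gap
\citep{qin2022,chlebicka2025}; see \citet{kwon2026} for extensions. How to
recognize a geometrically ergodic target is a separate problem. In statistical
models it has mostly been treated one model at a time, by constructing drift
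functions \citep[e.g.][]{roy2007,tan2009,roman2012,wang2018}.
\citet{papa2008} showed that in linear hierarchical models the answer depends on
the tails of the error distributions.

In many applications the two conditionals play different roles. The variable $X$
is a parameter with a conjugate update, while $Y$ is a latent variable whose
conditional carries the likelihood and may be very irregular. We show that it is
enough to know the conjugate conditional and the marginal $\mu$ of $X$. Suppose
that $X\in\R^k$ has conditional density
\begin{equation}\label{eq:conj}
q_y(x)\propto\exp\{\langle x,t(y)\rangle-A(x)\},
\end{equation}
where $A$ is self-concordant with constant $M$ (see Section~\ref{sec:geometry}).
Let $C_\mu\in(0,\infty]$ be the smallest constant such that
\begin{equation}\label{eq:poincare}
\Var_\mu f\le C_\mu\int \nabla f^{T}(\nabla^2A)^{-1}\nabla f\,d\mu
\end{equation}
for all bounded, locally Lipschitz $f$. Our main result,
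Theorem~\ref{thm:main}, is that \emph{the DGS and the RGS are geometrically
ergodic if and only if $C_\mu<\infty$}. If $M\le1$ and
$\kappa=\max\{e,C_\mu\}$ is finite, the spectral gap $\gamma$ of the marginal
chain satisfies
\[
\frac{c}{\kappa\,\{k+\log\kappa+M^2(k^3+\log^2\kappa)\}}\ \le\ \gamma\ \le\ \frac1{C_\mu}
\]
with a universal constant $c>0$. The distribution of $Y$ is arbitrary. In a
hierarchical model $\nabla^2A$ is proportional to the Fisher information of the
latent layer, and the theorem holds for every likelihood that gives a proper
posterior. In other words, the Gibbs sampler has a spectral gap exactly when the
Langevin diffusion for the marginal posterior, run in that metric, has one.

The upper bound on $\gamma$ is a standard variance decomposition, and the lower
bound is the new part. Earlier routes from a functional inequality to a gap use
information that is not available here. \citet{ascolani2024} work with
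log-concave targets. \citet{goyal2025} combine isoperimetry with close coupling,
which requires the conditionals to vary regularly with the conditioning
variable. Related recent tools are two-scale criteria for exponential families
\citep{twoscale} and the transfer of Poincar\'e inequalities from diffusions to
chains, which has been applied to a Gibbs sampler that dominates a local random
walk \citep{transfer}. For $q_y=\mathrm N(y,\sigma^2I)$, \citet{chen2022} proved that
a Poincar\'e inequality for the law of $Y$ is sufficient. That condition is not
necessary, since it fails for every nondegenerate discrete $Y$. Applied to $\mu$
instead, their result gives a gap for conditional variances strictly larger than
$\sigma^2$, but not for $\sigma^2$ itself. Example~\ref{ex:sparse} shows that
geometric ergodicity can switch at a critical variance, and that it can hold
although the laws of $Y$ given $X=x$ and given $X=x'$ are nearly singular for
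arbitrarily close $x$ and $x'$.

The proof rests on a one-sided regularity property. Every mixture of the
densities \eqref{eq:conj} becomes log-convex after multiplication by $e^{A}$, so
it cannot be large at a point without being large on a fixed fraction of a
neighbourhood. This allows us to turn a slowly varying observable of the
sampler into a function on $\R^k$ with a small gradient, by taking local infima
of its conditional median.

Section~\ref{sec:background} fixes notation and states the assumptions, which
are weaker than \eqref{eq:conj}. Section~\ref{sec:geometric} proves the
characterization and makes it explicit for scalar $X$.
Section~\ref{sec:subgeometric} treats polynomial rates, and
Section~\ref{sec:examples} contains applications and examples.

\section{Background and Notation}
\label{sec:background}

A Markov chain with kernel $P$ and invariant distribution $w$ is
\emph{geometrically ergodic} if there is a $t<1$ such that
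$\|P^n(z,\cdot)-w\|_{TV}=O(t^n)$ for $w$-almost every $z$. Otherwise its
convergence is \emph{subgeometric}.

\subsection{Two-variable Gibbs samplers}

Let $\sX\subseteq\R^k$ be open and convex, let $\sY$ be a standard Borel space,
and let
\[
\varpi(dx,dy)=q_y(x)\,dx\,\nu(dy).
\]
Here $\nu$ is any probability measure on $\sY$. The function $q$ is jointly
measurable, and each $q_y$ is a positive, continuously differentiable
probability density on $\sX$. For measurable $J\subseteq\sY$ put
\[
p_J(x)=\int_Jq_y(x)\,\nu(dy),\qquad p=p_{\sY}.
\]
The marginal of $X$ is $\mu(dx)=p(x)\,dx$, and the conditional law of $Y$ is
$\nu_x(dy)=q_y(x)\nu(dy)/p(x)$. Unlabelled expectations refer to
$(X,Y)\sim\varpi$.

Write $\Phi_{DGS}$ and $\Phi_{RGS}$ for the two samplers. The $X$-sequence of the
DGS is a Markov chain $\Phi_X$ with operator
$P_Xf=E[E(f(X)\mid Y)\mid X]$, and $P_Y$ is defined symmetrically. Both
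operators are self-adjoint and satisfy $0\le P\le I$. Put
$\cE(g)=E\Var(g(Y)\mid X)$. The common spectral gap of $P_X$ and $P_Y$ is
\begin{equation}\label{eq:gap}
\gamma=\inf_f\frac{E\Var(f(X)\mid Y)}{\Var f(X)}=\inf_g\frac{\cE(g)}{\Var g(Y)},
\end{equation}
where the infima may be taken over bounded nonconstant functions
\citep{liu1994,tan2013}. Thus $1-\gamma$ is the squared maximal correlation of
$X$ and $Y$. (If $Y$ is constant, then $\gamma=1$.) Since $q>0$, the three chains
are irreducible and aperiodic. We use the following known fact
\citep{liu1994,roberts1997,roberts2001,qin2022}:
\begin{equation}\label{eq:known}
\text{each of $\Phi_X$, $\Phi_{DGS}$ and $\Phi_{RGS}$ is geometrically ergodic if and only if $\gamma>0$.}
\end{equation}

\subsection{Assumptions on one conditional}
\label{sec:geometry}

Let $A:\sX\to\R$ be a $C^3$ function with positive definite Hessian that tends
to $\infty$ at every finite boundary point of $\sX$. Put
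$\|u\|_x^2=u^T\nabla^2A(x)u$, and let $\|\cdot\|_x^*$ be the dual norm. We assume
throughout that $A$ is \emph{self-concordant}, that is,
\[
|D^3A(x)[u,u,u]|\le2M\|u\|_x^3\qquad(x\in\sX,\ u\in\R^k).
\]
Quadratic functions have $M=0$, and $-\log x$ has $M=1$. Let
\[
\cD(f)=\int(\|\nabla f(x)\|_x^*)^2\,\mu(dx),
\]
so that \eqref{eq:poincare} reads $\Var_\mu f\le C_\mu\cD(f)$. We consider two
conditions.
\begin{itemize}
\item[(S)] For every $y$, the function $\log q_y+A$ is convex.
\item[(P)] There is a $B<\infty$ such that
$\Var_{q_y}f\le B\int(\|\nabla f\|^*_x)^2q_y(x)\,dx$ for every $y$ and every
bounded, locally Lipschitz $f$.
\end{itemize}
In optimization, (S) is known as relative smoothness \citep{lu2018}. The
inequality of \citet{brascamp1976} states that a density $e^{-V}$ on a convex set
with $\nabla^2V\succ0$ satisfies
$\Var f\le E[\nabla f^T(\nabla^2V)^{-1}\nabla f]$. Hence, if for some $b>0$
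\begin{equation}\label{eq:sandwich}
b\,\nabla^2A\preceq-\nabla^2\log q_y\preceq\nabla^2A\qquad\text{for all }y,
\end{equation}
then (S) and (P) both hold, with $B=1/b$. For \eqref{eq:conj} we have $b=1$.

If $M>1$, replacing $A$ by $M^2A$ reduces the self-concordance constant to $1$,
preserves (S) and (P), and multiplies $B$ and $C_\mu$ by $M^2$. \emph{We
therefore assume that $M\le1$.}

Let $E_x(r)=\{z:\|z-x\|_x<r\}$. If $Mr<1$, then $E_x(r)\subseteq\sX$ and
\begin{equation}\label{eq:dikin}
(1-Mr)\|u\|_x\le\|u\|_z\le(1-Mr)^{-1}\|u\|_x\qquad(z\in E_x(r));
\end{equation}
see \citet[Theorem 2.1.1]{nesterov1994}. We need three consequences, each for
$Mr\le1/2$.

First, let $\Delta(z,z')=A(z)-A(z')-\langle\nabla A(z'),z-z'\rangle$. Taylor's
formula gives
\begin{equation}\label{eq:bregman}
0\le\Delta(z,z')\le2\|z-z'\|_x^2\qquad(z,z'\in E_x(r)).
\end{equation}

Second, let $d$ be the Riemannian distance defined by the norms $\|\cdot\|_x$. A
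path from $x$ that leaves $E_x(r)$ has length at least $r/2$, so
\begin{equation}\label{eq:balls}
d(x,z)<r/2\quad\Longrightarrow\quad z\in E_x(r).
\end{equation}

Third, let $R_r(x,\cdot)$ be the uniform distribution on $E_x(r)$, which is the
proposal of the Dikin walk \citep{kannan2012}. If $z\in E_x(r)$, then
$\|x-z\|_z<r/(1-Mr)$, and the volumes satisfy $|E_x(r)|\ge(1-Mr)^k|E_z(r)|$.
Fubini's theorem therefore gives, for $v\ge0$,
\begin{equation}\label{eq:average}
\int R_rv(x)\,dx\le(1-Mr)^{-2k}\int v(z)\,dz.
\end{equation}

\section{Conditions for Geometric Ergodicity}
\label{sec:geometric}

We begin with the easy direction.

\begin{lemma}\label{lem:easy}
Under (P), $E\Var(f(X)\mid Y)\le B\,\cD(f)$ for all bounded, locally Lipschitz $f$.
Consequently $\gamma\le B/C_\mu$.
\end{lemma}

\begin{proof}
Integrate (P) with respect to $\nu$, and use \eqref{eq:gap}.
\end{proof}

For the converse, define
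\[
G_y(x)=\|\nabla\log q_y(x)\|_x^*,\qquad
\Lambda(\ell)=k+\ell+M^2(k^3+\ell^2)\quad(\ell\ge1).
\]
Under (S), the tangent inequality for $\log q_y+A$ reads
\begin{equation}\label{eq:tangent}
\log q_y(z)\ge\log q_y(x)+\langle\nabla\log q_y(x),z-x\rangle-\Delta(z,x).
\end{equation}
Part (b) of the next lemma is the classical fact that mixtures preserve
log-convexity, which \citet{eldan2018} exploit for Gaussian smoothing. Part (c)
adapts the familiar shift argument showing that a smooth density has a
sub-Gaussian score.

\begin{lemma}\label{lem:score}
Assume (S).
\begin{enumerate}
\item[(a)] $Q(x):=\sup_yq_y(x)$ is finite for every $x$.
\item[(b)] If $\nu(J)>0$, then $\log p_J+A$ is finite and convex.
\item[(c)] For all $y$ and all $\ell\ge1$,
$\int q_y(x)\,I\{G_y(x)>40\sqrt{\Lambda(\ell)}\}\,dx\le e^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r>0$ satisfy $Mr\le1/2$. The set of $z\in E_x(r)$ with
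$\langle\nabla\log q_y(x),z-x\rangle\ge rG_y(x)/2$ contains a translate of
$E_x(r/4)$. By \eqref{eq:tangent} and \eqref{eq:bregman},
\begin{equation}\label{eq:shift}
R_rq_y(x)\ge4^{-k}q_y(x)\exp\{rG_y(x)/2-2r^2\}.
\end{equation}
The left side is at most $1/|E_x(r)|$, which proves (a). The function $p_Je^A$ is
then a finite, positive mixture of log-convex functions, and H\"older's
inequality gives (b).

Integrating \eqref{eq:shift} and using \eqref{eq:average} yields
\[
\int q_y\,e^{rG_y/2}\,dx\le16^ke^{2r^2}\le e^{3k+2r^2}.
\]
Put $N=k+\ell$ and $r=\sqrt N/(1+2M\sqrt N)$, so that $Mr\le1/2$ and $r^2\le N$.
Since $N\le\Lambda(\ell)$ and $MN\le\sqrt{2\Lambda(\ell)}$,
\[
10N/r=10\sqrt N+20MN\le40\sqrt{\Lambda(\ell)}.
\]
By Markov's inequality the integral in (c) is at most
$e^{3k+2N-5N}\le e^{-\ell}$.
\end{proof}

The next lemma is the main step. It approximates a function of $Y$ by a
Lipschitz function of $X$. It is essential that the error term is a small
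multiple of $Eg^2$, because the bottlenecks responsible for subgeometric
convergence may have arbitrarily small probability.

\begin{lemma}\label{lem:approx}
There is a universal constant $C_0\ge1$ with the following property. Assume (S),
let $\ell\ge1$, and let $g:\sY\to[0,\infty)$ be bounded and measurable. Then
there is a locally Lipschitz $f:\sX\to[0,\sup g]$ such that
\begin{equation}\label{eq:approx}
E\{g(Y)-f(X)\}^2+\frac{\cD(f)}{\Lambda(\ell)}
\le C_0\left\{\cE(g)+e^{-\ell}Eg(Y)^2\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Set
\[
T=40\sqrt{\Lambda(\ell)},\qquad\delta=\frac1{100\,T},\qquad\rho=10\,\delta\sqrt k,\qquad R=R_\rho.
\]
Then $2\delta\le\rho\le1/400$ and $M\rho\le1/(400k)$. Hence the constant in
\eqref{eq:average} is at most $2$, and $\Delta\le1$ on
$E_x(\rho)\times E_x(\rho)$ by \eqref{eq:bregman}.

Let $m(x)$ be the mean and $h(x)$ the smallest median of $g$ under $\nu_x$. By
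Lemma~\ref{lem:score} these are defined for every $x$. Put
\[
v(x)=\int\{g(y)-m(x)\}^2q_y(x)\,\nu(dy),\qquad\text{so that}\quad\int v\,dx=\cE(g).
\]
A mean and a median differ by at most one standard deviation, so
\begin{equation}\label{eq:median}
E\{g(Y)-h(X)\}^2\le2\cE(g).
\end{equation}
For $s>0$ define
\[
H_s(x)=\inf\{h(x'):d(x,x')<s\}.
\]
Each set $\{H_s<t\}$ is a union of open balls, so $H_s$ is measurable. Also
$0\le H_s\le h$, and $H_s$ is nonincreasing in $s$.

\medskip\noindent\emph{Step 1: a pointwise estimate.}
Fix $x$ and $x'$ with $d(x,x')<\delta$, so that $\|x'-x\|_x<2\delta$ by
\eqref{eq:balls}. Put
\[
t=h(x'),\qquad J=\{y:g(y)\le t\},\qquad\Gamma_x=\{y:G_y(x)\le T\}.
\]
We claim that
\begin{equation}\label{eq:pointwise}
\int_{\Gamma_x}\{g(y)-t\}_+^2\,q_y(x)\,\nu(dy)\le384\,Rv(x).
\end{equation}

Let $Z\sim R(x,\cdot)$. For any $b\in\R^k$, the variable $\langle b,Z-x\rangle$ has
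the law of $\rho\|b\|_x^*\,\xi$, where $\xi$ is a coordinate of a uniform point in
the Euclidean unit ball. The variable $\xi$ is symmetric, has variance
$1/(k+2)$, and has density at most $\sqrt{(k+1)/(2\pi)}\le\sqrt k$.

By the definition of a median, $p_J(x')\ge p(x')/2$. By
Lemma~\ref{lem:score}(b), there is a vector $b$ such that
\[
\log p_J(z)\ge\log p_J(x')+\langle b,z-x'\rangle-1\qquad(z\in E_x(\rho)).
\]
Since $\langle b,x'-x\rangle\le2\delta\|b\|_x^*$,
\[
\Pr\{\langle b,Z-x'\rangle\ge0\}\ge\Pr\left\{\xi\ge\frac1{5\sqrt k}\right\}\ge\frac3{10}.
\]
This holds however large $b$ is. Thus the set
\[
S=\{z\in E_x(\rho):p_J(z)\ge e^{-1}p_J(x')\}
\]
satisfies $R(x,S)\ge3/10$.

Now let $y\in\Gamma_x$. By \eqref{eq:tangent},
$q_y(x')\ge e^{-2\delta T-1}q_y(x)\ge e^{-2}q_y(x)$. Integrating over $\Gamma_x$
gives, for $z\in S$,
\[
p_{\Gamma_x}(x)\le e^2p(x')\le2e^2p_J(x')\le2e^3p_J(z).
\]
Because $g\le t$ on $J$, we have $v(z)\ge p_J(z)\{m(z)-t\}_+^2$. Therefore
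\begin{equation}\label{eq:mean}
p_{\Gamma_x}(x)\,\{m(z)-t\}_+^2\le2e^3v(z)\qquad(z\in S).
\end{equation}

For $y\in\Gamma_x$, the centered variable $\langle\nabla\log q_y(x),Z-x\rangle$ has
variance at most $\rho^2T^2/(k+2)\le1/100$. By Chebyshev's inequality and
\eqref{eq:tangent}, $q_y(Z)\ge e^{-2}q_y(x)$ with probability at least $99/100$.
So the set
\[
S_y=\{z\in S:q_y(z)\ge e^{-2}q_y(x)\}
\]
satisfies $R(x,S_y)\ge1/4$. For $z\in S_y$,
\[
\{g(y)-t\}_+^2q_y(x)\le2e^2\{g(y)-m(z)\}^2q_y(z)+2\{m(z)-t\}_+^2q_y(x).
\]
Integrate this over $S_y$ with respect to $R(x,dz)$, and enlarge $S_y$ to $S$ on
the right. Then integrate over $y\in\Gamma_x$ and apply \eqref{eq:mean}. The
result is
\[
\frac14\int_{\Gamma_x}\{g(y)-t\}_+^2q_y(x)\,\nu(dy)\le(2e^2+4e^3)\,Rv(x)\le96\,Rv(x),
\]
which is \eqref{eq:pointwise}.

\medskip\noindent\emph{Step 2: integration.}
The right side of \eqref{eq:pointwise} does not depend on $x'$. We may therefore
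let $h(x')$ tend to its infimum and replace $t$ by $H_\delta(x)$. Integrating over
$x$ and using \eqref{eq:average}, we obtain
\[
E\big[\{g(Y)-H_\delta(X)\}_+^2\,I\{G_Y(X)\le T\}\big]\le768\,\cE(g).
\]
On the complementary event we use $(g-H_\delta)_+\le g$, condition on $Y$, and
apply Lemma~\ref{lem:score}(c). Together with \eqref{eq:median}, this gives
\begin{equation}\label{eq:U}
E\{g(Y)-H_\delta(X)\}_+^2+E\{h(X)-g(Y)\}_+^2\le U:=770\,\cE(g)+e^{-\ell}Eg(Y)^2.
\end{equation}

\medskip\noindent\emph{Step 3: construction of $f$.}
Let $a=\delta/3$ and
\[
f(x)=\frac1a\int_a^{2a}H_s(x)\,ds.
\]
Then $H_\delta\le f\le h$, so $E\{g(Y)-f(X)\}^2\le U$ by \eqref{eq:U}. If
$d(x,z)=\epsilon<a$, inclusion of balls gives
$H_{s+\epsilon}(x)\le H_s(z)\le H_{s-\epsilon}(x)$ for $s\in[a,2a]$. Shifting the
interval of integration by $\pm\epsilon$ shows that
\[
|f(z)-f(x)|\le\frac\epsilon a\,\{h(x)-H_\delta(x)\}.
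\]
Thus $f$ is locally Lipschitz, and $\|\nabla f(x)\|_x^*\le\{h(x)-H_\delta(x)\}/a$
wherever $f$ is differentiable. Since
$h-H_\delta\le(h-g)_++(g-H_\delta)_+$, inequality \eqref{eq:U} gives
\[
\cD(f)\le\frac{2U}{a^2}=18\cdot4000^2\,\Lambda(\ell)\,U.
\]
This proves \eqref{eq:approx}.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (S), and suppose that $\kappa=\max\{e,C_\mu\}$ is finite. Then
\begin{equation}\label{eq:lower}
\gamma\ge\frac{c}{\kappa\,\{k+\log\kappa+M^2(k^3+\log^2\kappa)\}}
\end{equation}
for a universal constant $c>0$. Moreover, for every $x\in\sX$ and $n\ge1$,
\begin{equation}\label{eq:tv}
\|P_X^n(x,\cdot)-\mu\|_{TV}\le\frac12\left\{\frac{Q(x)}{p(x)}\right\}^{1/2}(1-\gamma)^{n-1/2}.
\end{equation}
If (S) and (P) both hold, and in particular under \eqref{eq:conj} or
\eqref{eq:sandwich}, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $C_\mu<\infty$.
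\item[(b)] $\Phi_X$ is geometrically ergodic.
\item[(c)] $\Phi_{DGS}$ is geometrically ergodic.
\item[(d)] $\Phi_{RGS}$ is geometrically ergodic.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g\ge0$ be bounded with $\nu(g=0)\ge1/2$. By the Cauchy--Schwarz inequality,
$Eg^2\le2\Var g$. With $f$ from Lemma~\ref{lem:approx},
\[
Eg^2\le4\Var f(X)+4E\{g(Y)-f(X)\}^2
\le4C_0\kappa\Lambda(\ell)\left\{\cE(g)+e^{-\ell}Eg^2\right\}.
\]
Take $\ell=C_1\log(\kappa k)$ with $C_1\ge6$. Then $\ell\ge C_1$,
$\kappa k^3\le e^{\ell/2}$ and $\Lambda(\ell)\le4k^3\ell^2$. Hence
\[
4C_0\kappa\Lambda(\ell)e^{-\ell}\le16C_0\ell^2e^{-\ell/2}\le\tfrac12
\]
if $C_1$ is a sufficiently large universal constant. It follows that
\begin{equation}\label{eq:half}
Eg^2\le8C_0\kappa\Lambda(\ell)\,\cE(g).
\end{equation}

For a general bounded $g$, subtract a median and write the result as $g_+-g_-$.
Both parts satisfy \eqref{eq:half}. Since $g_+g_-=0$, their conditional
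covariance given $X$ is nonpositive, so $\cE(g_+)+\cE(g_-)\le\cE(g)$. Therefore
\[
\Var g\le Eg_+^2+Eg_-^2\le8C_0\kappa\Lambda(\ell)\,\cE(g).
\]
Now \eqref{eq:lower} follows from \eqref{eq:gap}, because $\Lambda(\ell)$ is at
most a universal multiple of $\Lambda(\log\kappa)$.

For \eqref{eq:tv}, note that $d\nu_x/d\nu=q_y(x)/p(x)$ has squared
$L^2(\nu)$ norm at most $Q(x)/p(x)$. The law $P_X^n(x,\cdot)$ is obtained from
$\nu_x$ by $2n-1$ conditional draws. Each draw multiplies the $L^2$ distance of
the density from $1$ by at most $\sqrt{1-\gamma}$, and total variation distance is
at most half of this $L^2$ distance.

The equivalences follow from \eqref{eq:lower}, Lemma~\ref{lem:easy} and
\eqref{eq:known}.
\end{proof}

Example~\ref{ex:log} below shows that for $k=1$ and $M=0$ the bound
\eqref{eq:lower} has the correct order in $\kappa$. We do not know the best
dependence on $k$.

For sufficiency, (S) is needed only on a set of values of $Y$ that is reached
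from everywhere. This accommodates normal conditionals with a random covariance
matrix.

\begin{corollary}\label{cor:part}
Suppose that $\log q_y+A$ is convex for all $y$ in a measurable set $\sY_0$, and
that $\nu_x(\sY_0)\ge\epsilon>0$ for almost every $x$. If $C_\mu<\infty$, then
$\Phi_X$, $\Phi_{DGS}$ and $\Phi_{RGS}$ are geometrically ergodic.
\end{corollary}

\begin{proof}
Condition $\varpi$ on $Y\in\sY_0$. The new marginal $\mu_0$ has density
$\nu_x(\sY_0)/\nu(\sY_0)\in[\epsilon,1/\epsilon]$ with respect to $\mu$, so
$C_{\mu_0}\le C_\mu/\epsilon^2$. By Theorem~\ref{thm:main}, the new target has a gap
$\gamma_0>0$. Hence
\[
E\Var(f(X)\mid Y)\ge\nu(\sY_0)\,\gamma_0\Var_{\mu_0}f\ge\epsilon\gamma_0\Var_\mu f.\qedhere
\]
\end{proof}

When $k=1$, the criterion becomes a pointwise inequality. Let $F$ be the
distribution function of $\mu$, and put $\bar F=1-F$. We use the Hardy inequality
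of \citet{muckenhoupt1972}: for $x_0<x_1$, with $x_1$ possibly the right endpoint
of $\sX$,
\begin{equation}\label{eq:hardy}
\int_{x_0}^{x_1}\{f-f(x_0)\}^2p\le
4\sup_{x_0<x<x_1}\left\{\bar F(x)\int_{x_0}^x\frac{A''}{p}\right\}
\int_{x_0}^{x_1}\frac{(f')^2}{A''}\,p .
\end{equation}
The mirror image of this inequality holds to the left of $x_0$.

\begin{corollary}\label{cor:scalar}
Let $k=1$, and assume (S) and (P). Then $\Phi_X$, $\Phi_{DGS}$ and $\Phi_{RGS}$ are
geometrically ergodic if
\begin{equation}\label{eq:hazard}
\inf_{x\in\sX}\ \frac{p(x)}{\sqrt{A''(x)}\,\min\{F(x),\bar F(x)\}}>0,
\end{equation}
and otherwise all three converge subgeometrically.
\end{corollary}

\begin{proof}
We show that \eqref{eq:hazard} is equivalent to $C_\mu<\infty$. Suppose that the
infimum is $\theta>0$, and let $x_0$ be the median of $\mu$. For $x>x_0$,
\[
\bar F(x)\int_{x_0}^x\frac{A''}p\le\frac{\bar F(x)}{\theta^2}\int_{x_0}^x\frac p{\bar F^2}\le\frac1{\theta^2}.
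\]
The same bound holds on the left, so $C_\mu\le4/\theta^2$ by \eqref{eq:hardy}.
This direction uses neither (S) nor (P).

Conversely, suppose that $C_\mu<\infty$. By symmetry it is enough to consider
$x\ge x_0$. Put $w=A''(x)^{-1/2}$. The function $p$ is continuous by
Lemma~\ref{lem:score}(b). Let $\epsilon$ be the largest number in $(0,1/4]$ such
that $p\le e^2p(x)$ on $[x,x+\epsilon w]$.

Let $f$ be $0$ to the left of this interval, $1$ to the right of it, and linear on
it. By \eqref{eq:dikin}, $\cD(f)\le4e^2p(x)w/\epsilon$. Since $\mu(f=0)\ge1/2$,
\begin{equation}\label{eq:ramp}
\bar F(x+\epsilon w)\le2\Var_\mu f\le8e^2C_\mu\,p(x)w/\epsilon.
\end{equation}

If $\epsilon<1/4$, then $p(x+\epsilon w)=e^2p(x)$. The convex function
$z\mapsto\log p(z)+\Delta(z,x)$ then increases by at least $2$ between $x$ and
$x+\epsilon w$. By convexity and \eqref{eq:bregman},
\[
p(z)\ge p(x)\,e^{1/(2\epsilon)-1/2}\qquad\text{for }x+w/4\le z\le x+w/2.
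\]
Integrating over this interval and comparing with \eqref{eq:ramp} gives
$\epsilon e^{1/(2\epsilon)}\le32e^{5/2}C_\mu$.

In either case, $\epsilon\ge\epsilon_0$ for some $\epsilon_0>0$ that depends only on
$C_\mu$. Hence $\bar F(x)\le e^2(1+8C_\mu/\epsilon_0)\,p(x)w$, which proves
\eqref{eq:hazard}.
\end{proof}

\section{Conditions for Subgeometric Convergence}
\label{sec:subgeometric}

Under (S) and (P), Theorem~\ref{thm:main} shows that all three chains converge
subgeometrically when $C_\mu=\infty$. Lemma~\ref{lem:approx} also identifies
polynomial rates. Let $X_0,X_1,\ldots$ be the stationary chain $\Phi_X$, and put
\[
\alpha_n=\sup_{|f|\le1}\Cov\{f(X_0),f(X_n)\}.
\]
Since $0\le P_X\le I$, this sequence is nonincreasing and equals four times the
strong mixing coefficient. For $s>0$ let
\[
\beta(s)=\sup\{\Var_\mu f-s\cD(f):\ |f|\le1,\ f\text{ locally Lipschitz}\}.
\]
This is the optimal function in a weak Poincar\'e inequality for $\mu$, and it
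depends only on $\mu$ and $A$. The passage from such an inequality to a rate, at
the end of the following proof, is due to \citet{rockner2001}; see
\citet{andrieu2022} for discrete time.

\begin{theorem}\label{thm:poly}
\begin{enumerate}
\item[(a)] Under (P), $\alpha_n\ge\beta(Bn)$ for all $n\ge1$.
\item[(b)] Under (S), if $\beta(s)=O(s^{-a})$ for some $a>0$, then
$\alpha_n=O\{n^{-a}(\log n)^{3a}\}$.
\end{enumerate}
In particular, when (S) and (P) both hold,
\[
\sup\{a\ge0:\alpha_n=O(n^{-a})\}=\sup\{a\ge0:\beta(s)=O(s^{-a})\}.
\]
\end{theorem}

\begin{proof}
We have $I-P_X^n\le n(I-P_X)$. For locally Lipschitz $f$ with $|f|\le1$,
Lemma~\ref{lem:easy} therefore gives
\[
\Var_\mu f-\alpha_n\le nE\Var(f(X)\mid Y)\le nB\,\cD(f).
\]
This proves (a).

For (b), let $s,\ell\ge1$ and put
\[
s'=2C_0s\Lambda(\ell),\qquad b=2\beta(s)+4s'e^{-\ell}.
\]
Given $g$ with $|g|\le1$, apply Lemma~\ref{lem:approx} to $g+1$ and subtract $1$
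from the resulting function. This yields an $f$ with $|f|\le1$ and
\[
\Var g\le2\beta(s)+2s\cD(f)+2E\{g(Y)-f(X)\}^2\le s'\cE(g)+b.
\]
The same inequality holds for each $P_Y^jg$. Let $v_j=\Var(P_Y^jg)$. Since
$I-P_Y^2\ge I-P_Y$,
\[
v_j-v_{j+1}\ge\cE(P_Y^jg)\ge(v_j-b)/s',
\]
and hence $v_n\le b+e^{-n/s'}$.

If $|u|\le1$ and $g=E(u(X)\mid Y)$, then $\Cov\{u(X_0),u(X_{2n+1})\}=v_n$. Thus
$\alpha_{2n+1}\le b+e^{-n/s'}$. For large $n$, take $\ell=(a+1)\log n$ and choose
$s$ so that $s'=n/(a\log n)$. Then $s\ge c'n/\log^3n$ for some $c'>0$, and (b)
follows.
\end{proof}

\section{Hierarchical Models and Examples}
\label{sec:examples}

Suppose that $X$ is a parameter, $Y$ is a latent variable, and the data depend on
$(X,Y)$ only through $Y$. The likelihood then affects $\nu$ but not $q_y$.
Conditions (S) and (P) can therefore be checked once for each latent layer, and
the results apply to \emph{every} likelihood for which the posterior is proper.
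Below we use the fact that every log-concave density satisfies the Euclidean
Poincar\'e inequality, with constant at most $12$ times the variance in dimension
one \citep{bobkov1999}.

\medskip\noindent\emph{Normal means.}
Let $Y\mid X\sim\mathrm N(WX,\Sigma)$, where $\Sigma$ is known and $W$ has full
column rank, and give $X$ a flat or normal prior. Then \eqref{eq:conj} holds with
$A$ quadratic. The samplers are geometrically ergodic if and only if the
posterior of $X$ satisfies the Euclidean Poincar\'e inequality. Probit regression
has a log-concave posterior, so this contains the geometric ergodicity theorem of
\citet{roy2007}.

Corollary~\ref{cor:part} likewise contains the theorem of \citet{wang2018} on the
P\'olya--Gamma sampler for logistic regression with a flat prior. With $N$
observations, each latent weight has conditional mean at most $1/4$. The event
$\sY_0$ that all weights are at most $N/2$ thus has conditional probability at
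least $1/2$, and the precision matrix of the normal conditional is bounded on
$\sY_0$.

\medskip\noindent\emph{Precisions.}
Suppose that, given $Y=y$, the coordinates $X_j$ are independent gamma variables
with fixed shapes $a_j>0$ and arbitrary rates $b_j(y)>0$. Take
$A(x)=-a_*\sum_j\log x_j$ with $a_*=\max\{1,a_1,\ldots,a_k\}$. Then (S) holds, and
the metric is a multiple of the Euclidean metric in the coordinates $\log x_j$.
In these coordinates the conditionals are translates of one log-concave density,
so (P) holds. The samplers are geometrically ergodic if and only if the posterior
of $(\log X_1,\ldots,\log X_k)$ satisfies the Euclidean Poincar\'e inequality. For
a single precision, the condition is
\[
\inf_{x>0}\frac{x\,p(x)}{\min\{F(x),\bar F(x)\}}>0.
\]
If $p$ is regularly varying at $0$ and at $\infty$, Karamata's theorem shows that
this holds exactly when neither index equals $-1$.

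\medskip\noindent\emph{Mean and precision matrix.}
Let $Y$ consist of $N$ independent $\mathrm N_m(\theta,\Omega^{-1})$ vectors, and give
$(\theta,\Omega)$ a normal--Wishart prior. Following \citet{diaconis1979}, use the
natural parameter $x=(\Omega,\eta)$, where $\eta=\Omega\theta$. The cumulant function
is
\[
\psi(x)=\tfrac12\eta^T\Omega^{-1}\eta-\tfrac12\log\det\Omega .
\]
Affine changes of the latent vectors act linearly on $x$ and change $\psi$ by an
affine function. So it suffices to check self-concordance at $(I,0)$. In the
direction $(H,w)$,
\[
D^2\psi=|w|^2+\tfrac12\tr H^2,\qquad
|D^3\psi|=|3w^THw+\tr H^3|\le3\sqrt2\,(D^2\psi)^{3/2}.
\]
Up to an affine function of $x$,
\[
-\log q_y(x)=\tfrac{n_1}2\,\eta^T\Omega^{-1}\eta-\tfrac{n_2}2\log\det\Omega .
\]
Here $n_1>0$ and $n_2$ do not depend on $y$, and $n_2+m+2$ is the number of degrees
of freedom of the conditional Wishart law. Both summands of $\psi$ are convex.
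Hence, if $n_2>0$, then \eqref{eq:sandwich} holds with
$A=\max\{n_1,n_2,9/2\}\,\psi$. In that case the samplers are geometrically ergodic
if and only if the posterior of $(\theta,\Omega)$ satisfies the Poincar\'e
inequality in the Fisher metric
$d\theta^T\Omega\,d\theta+\frac12\tr\{(\Omega^{-1}d\Omega)^2\}$.

\medskip
We end with four scalar examples. In each of them $\sX=\R$ and $A$ is quadratic.

\begin{example}\label{ex:errors}
Let an observation equal $Y$ plus an error with an arbitrary density, let
$Y\mid X\sim\mathrm N(X,\sigma^2)$, and give $X$ a flat prior. This is the centered
sampler of \citet{papa2008} with a normal hidden layer. By
Corollary~\ref{cor:scalar}, it is geometrically ergodic if and only if the error
distribution convolved with $\mathrm N(0,\sigma^2)$ has hazard rates bounded away
from zero in both tails.

Suppose instead that $p(x)\asymp(1+|x|)^{-1-\tau}$ for some $\tau>0$. Applying
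\eqref{eq:hardy} on $[0,L]$ and $[-L,0]$ gives
$\Var_\mu f\le CL^2\cD(f)+CL^{-\tau}$ for $L\ge1$ and $|f|\le1$. A function rising
linearly from $0$ to $1$ on $[L,2L]$ has variance of order $L^{-\tau}$ and
$\cD(f)=O(L^{-\tau-2})$. Hence $\beta(s)\asymp s^{-\tau/2}$, and
Theorem~\ref{thm:poly} gives
\[
c'n^{-\tau/2}\le\alpha_n\le C'n^{-\tau/2}(\log n)^{3\tau/2}\qquad(n\ge2).
\]
For Cauchy errors, $\tau=1$.
\end{example}

\begin{example}\label{ex:sparse}
Let $\nu$ give mass $w_j\propto e^{-y_j^2/2}$ to $y_j=3^j$, $j\ge1$, and let
$q_y=\mathrm N(y,\sigma^2)$. We show that the samplers are geometrically ergodic if
and only if $\sigma^2\ge1/2$.

Let $\sigma^2\ge1/2$. For $x\le y_1$, Mills' inequality gives $F(x)\le Cp(x)$. For
$y_{j-1}<x\le y_j$, it shows that the components with $i<j$ contribute at most
$Cp(x)$ to $\bar F(x)$. The remaining components contribute at most $2w_j$, and
\[
2w_j\le2w_{j-1}e^{-(y_j-y_{j-1})^2/(2\sigma^2)}\le Cp(x).
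\]
So \eqref{eq:hazard} holds.

Let $\sigma^2<1/2$, and put $x_j=\frac23(1+\sigma^2)y_j$. Then $y_j-x_j$ grows
geometrically and $\bar F(x_j)\ge w_j/2$. The terms $w_iq_{y_i}(x_j)$ are largest
for $i=j-1$ and $i=j$, where they are equal. Hence
\[
p(x_j)\le jw_jq_{y_j}(x_j)+C\sum_{i>j}w_i=o(w_j),
\]
and \eqref{eq:hazard} fails.

For every $\sigma$, as $j\to\infty$, the law $\nu_x$ moves almost all of its mass from
$y_{j-1}$ to $y_j$ while $x$ crosses an interval of length $2^{-j}$ centered at $x_j$.
Thus no uniform continuity of $x\mapsto\nu_x$ is available, even in the
geometric case.
\end{example}

\begin{example}\label{ex:log}
Let $q_y=\mathrm N(y,1)$ and $A(x)=x^2/2$. If $\nu$ is normal, then
$\gamma=1/\Var X=1/C_\mu$, so Lemma~\ref{lem:easy} is exact.

Now let $Y=\pm L$ with equal probabilities, where $L\ge1$, and let $\phi$ be the
standard normal density. Then
\[
\gamma=E\,\mathrm{sech}^2(LX)=e^{-L^2/2}\int\phi(x)\,\mathrm{sech}(Lx)\,dx\le\frac2L\,e^{-L^2/2}.
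\]
Since $p(x)\ge\phi(x-L)/2$, inequality \eqref{eq:hardy} with $x_0=0$ gives
$C_\mu\le Ce^{L^2/2}/L$. Also $C_\mu\ge\Var X\to\infty$ as $L\to\infty$. Therefore
$\gamma\le C'/(\kappa\log\kappa)$ along a family with $\kappa\to\infty$, which matches
\eqref{eq:lower}.
\end{example}

\begin{example}\label{ex:stairs}
Neither assumption can be dropped from Theorem~\ref{thm:main}. If $X$ is Cauchy
and independent of $Y$, then (S) holds for a quadratic $A$ and $\gamma=1$, but
$C_\mu=\infty$.

To see that (S) is needed, we use a continuous analogue of the family of
\citet{tan2013}, together with their tail indicators. Let $\nu(y)=2^{-y}$ for
$y=1,2,\ldots$, and let $X=Y+V+\epsilon_YZ$. Here $Y$, $V$ and $Z$ are independent,
$V$ is uniform on $(0,1)$, $Z$ is standard normal, and $1\ge\epsilon_y\downarrow0$.
The densities $q_y$ are log-concave with bounded variance, so (P) holds.

For $x\in[y,y+1]$ we have $p(x)\ge2^{-y}/3$ and $\bar F(x)\le C2^{-y}$. For $x\le1$,
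log-concavity of each $q_y$ gives $F(x)\le Cp(x)$. So \eqref{eq:hazard} holds, and
$C_\mu<\infty$.

On the other hand, let $g_j(y)=I(y\ge j)$. Then
\[
\cE(g_j)\le\Pr\{g_j(Y)\ne I(X\ge j)\}=2^{-j}\sum_{i>-j}2^{-i}\theta_{ij},
\]
where $\theta_{ij}$ is the conditional probability of this event given $Y=j+i$. We
have $\theta_{ij}\le\exp\{-(|i|-1)_+^2/2\}$, and $\theta_{ij}\to0$ as $j\to\infty$ for
each $i$. By dominated convergence, $\cE(g_j)/\Var g_j\to0$. Thus $\gamma=0$, and
all three chains converge subgeometrically.
\end{example}

\end{document}
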